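# Strong NP-Completeness and Tight Inapproximability of Noncrossing Flows on Layered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum cost noncrossing flow problem asks for a cheapest flow in a layered network such that no two arcs with positive flow cross. Altınel, Aras, Şuvak and Taşkın stated that it is NP-complete and conjectured that it is strongly NP-hard. We prove the conjecture. Feasibility alone is NP-complete with one source, one sink, unit capacities and at most one crossing per arc.

We then determine, for one source and one sink, how well a maximum noncrossing flow can be approximated. Let $m$ be the number of arcs of positive capacity. A ratio of $m$ is attainable, and $m^{1-\varepsilon}$ is NP-hard even with one crossing per arc. With unit capacities and at most $m^\delta$ crossings per arc, $0\le\delta\le1$, the optimal exponent is $(1+\delta)/2$. In the same two-terminal setting, with numbers written in binary, the minimum cost problem becomes NP-complete at four layers and the feasibility problem at five. Both are polynomial with fewer layers, and pseudo-polynomial for any fixed number of layers.

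*Keywords:* Network flows, layered networks, noncrossing flow, strong NP-completeness, inapproximability.

## 1. Introduction

Minimum cost flows can be computed in polynomial time [2], but they do not capture the movement of vehicles that share a track. Quay cranes, for instance, run on one rail and cannot overtake each other. If each layer of a network lists the positions along the quay during one time interval, then a crane schedule is a flow that uses no two crossing arcs. Türkoğulları et al. [15] studied this scheduling problem, and Altınel, Aras, Şuvak and Taşkın [3] generalized it to the minimum cost noncrossing flow problem (MCNFP).

The main result of [3] states that MCNFP is NP-complete. The argument starts from the partition problem and uses large numbers and an unbounded number of layers, so it does not exclude a pseudo-polynomial algorithm. The authors close by conjecturing that MCNFP is strongly NP-hard. To our knowledge this has remained open.

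More is known when arbitrary pairs of arcs may be declared incompatible. Maximum flow is then strongly NP-hard even if the conflicting pairs are disjoint [12]. The minimum cost version is strongly NP-hard and inapproximable [13, 14], and the transportation problem with conflicts is analyzed in [6]. These results do not settle MCNFP, where the drawing dictates the conflicts. Chekuri et al. [5] prove hardness results for uncrossed multicommodity flows in planar graphs. There, paths cross at shared vertices or subpaths, and a single-source flow can always be uncrossed.

In this work we prove the following for networks with one source and one sink.

1. It is NP-complete to decide whether any feasible noncrossing flow exists, even with unit capacities and at most one crossing per arc (Proposition 3). On complete layered networks with unit capacities and costs in $\{0,1\}$, the minimum cost cannot be approximated within any factor unless P = NP (Corollary 1).
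2. Unless P = NP, the best approximation ratio for the maximum noncrossing flow is $m$, up to a factor $m^\varepsilon$, where $m$ counts the arcs of positive capacity. For unit capacities and at most $m^\delta$ crossings per arc it is $m^{(1+\delta)/2}$, in the same sense (Propositions 4 and 5).
3. With numbers in binary, MCNFP is NP-complete from four layers on and feasibility from five layers on. With fewer layers they are polynomial (Propositions 6–8).
4. Fixing the number of layers, the size of the layers or the flow value makes MCNFP pseudo-polynomial. For a fixed number of at least six layers, the dependence of our algorithm on the product of the layer sizes is essentially optimal under the Strong Exponential Time Hypothesis (Propositions 9 and 10).

Several ideas come from earlier work. We test an edge of a graph with two copies of the vertex list, each lacking one endpoint. This is Maier's gadget for the longest common subsequence problem [11], and Jiang and Li [10] used a reduction of this kind for inapproximability. Amplifying a gap by graph products is also classical [4, 7]. The balance between long and short paths in Proposition 4 is familiar from edge-disjoint paths [8], and Proposition 10 has an analogue for common subsequences [1]. Our contribution in Sections 3 and 4 is to realize the edge test with a prescribed number of crossings per arc, and to take products in networks small enough to give the exact exponents.

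Section 2 fixes the notation. Section 3 proves strong NP-completeness, and Section 4 treats approximation. Section 5 deals with small numbers of layers, Section 6 with pseudo-polynomial cases, and Section 7 concludes.

## 2. Notation and terminology

A *layered network* $N$ has layers $V_1=\{s\},V_2,\dots,V_{L-1},V_L=\{t\}$. The vertices of $V_l$ are numbered $1,\dots,n_l$ from bottom to top, and every arc leads from a layer to the next one. Layers $2,\dots,L-1$ are *inner*. An arc $(i,j)$ has an integer capacity $u_{ij}\ge 0$ and an integer unit cost $c_{ij}\ge 0$.

In [3] all arcs between consecutive layers are listed, and capacity zero is allowed. We regard an arc of capacity zero as absent, and call $N$ *complete* if no arc is absent. We say that $N$ has *unit capacities* if every present arc has capacity one.

Two arcs $(i,j)$ and $(i',j')$ between the same layers *cross* if $(i-i')(j-j')<0$. Arcs incident with $s$ or $t$ cross nothing. A flow is *noncrossing* if no two arcs with positive flow cross. We write

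- $m$ for the number of present arcs,
- $\Delta$ for the largest number of present arcs that cross one present arc,
- $w=\max_l n_l$ for the *width*, and
- $\nu(N)$ for the largest value of a noncrossing $s,t$-flow that respects the capacities.

Except in Corollary 1(ii), flow is conserved at all inner vertices. This is the case considered in Proposition 2 of [3], and hardness for it implies hardness for general supplies and demands. We study the following decision problems.

**NFP**
*Instance:* A layered network and a positive integer $B$.
*Question:* Is there a noncrossing flow of value $B$?

**MCNFP**
*Instance:* A layered network, a positive integer $B$ and an integer $C$.
*Question:* Is there a noncrossing flow of value $B$ and cost at most $C$?

A noncrossing flow can be scaled down, so NFP asks whether $\nu(N)\ge B$.

An $s,t$-path $P$ is given by its vertices $P(l)\in V_l$. We write $P\le P'$ if $P(l)\le P'(l)$ for all $l$.

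**Proposition 1.**

*i. For every noncrossing flow of integer value there is an integral noncrossing flow of the same value and no larger cost. Moreover, $\nu(N)$ is an integer, and NFP and MCNFP belong to NP.*

*ii. An integral flow of value $B$ is noncrossing if and only if it is the sum of unit flows on paths $P_1\le P_2\le\dots\le P_B$.*

*Proof.* i. Keep only the arcs used by the given flow. Every flow on these arcs is noncrossing, so the integrality theorems for minimum cost flows and maximum flows [2] apply. An integral flow is a certificate of polynomial size.

ii. Two comparable paths contain no crossing pair, which proves sufficiency. Conversely, the arcs that a noncrossing flow $\mathbf f$ uses between two consecutive layers are totally ordered componentwise. List them in this order, repeating $(i,j)$ exactly $f_{ij}$ times. The list has $B$ entries, and both its tails and its heads are nondecreasing. By flow balance, the heads of one list and the tails of the next form the same multiset, and hence the same sequence. The $h$th entries of all the lists therefore form a path $P_h$, and $P_1\le\dots\le P_B$. □

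## 3. The difficulty of finding a noncrossing flow

Let $G$ be a graph on $[n]=\{1,\dots,n\}$ with edge set $E\neq\emptyset$ and independence number $\alpha$. Let $k\ge1$, $q=n^k$, $1\le d\le q$ and $H=\lceil q/d\rceil$, where $k$ and $d$ are integers. We construct a network $N(G,k,d)$ with unit capacities. The parameter $k$ will amplify the gap, and $d$ will bound the number of crossings per arc.

a. *Tracks.* A track is a tuple $\tau\in[n]^k$. Its rank in lexicographic order is $r(\tau)\in[q]$.

b. *Layers.* Every inner layer has $2q$ vertices, named $(\tau,0)$ and $(\tau,1)$ for each track $\tau$. In a layer of *type* $h\in\{0,\dots,H\}$ they are ordered by the keys
$$
\kappa_h(\tau,0)=r(\tau),\qquad \kappa_h(\tau,1)=r(\tau)+hd+\tfrac12 .
$$
In type $0$ the two vertices of each track are neighbors. In type $H$ all vertices $(\tau,1)$ lie above all vertices $(\tau',0)$.

c. *Blocks.* For every coordinate $g\in[k]$ and every edge $ij\in E$ with $i<j$ there is a block $(g,i,j)$. It consists of $2H+1$ layers of types $0,1,\dots,H,\dots,1,0$. Between consecutive layers of the block there is an arc from $(\tau,0)$ to $(\tau,0)$ if $\tau_g\ne i$, and an arc from $(\tau,1)$ to $(\tau,1)$ if $\tau_g\ne j$.

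d. *Junctions.* The blocks are placed one after another, in any order, between an *entry layer* and an *exit layer* of type $0$. Consecutive inner layers that do not belong to a common block are joined by the four arcs from $(\tau,\beta)$ to $(\tau,\beta')$, $\beta,\beta'\in\{0,1\}$, for every $\tau$.

e. *Terminals.* For every $\tau$ there is an arc from $s$ to $(\tau,0)$ in the entry layer, and an arc from $(\tau,0)$ in the exit layer to $t$.

Flow never changes its track, and each track carries at most one unit.

**Proposition 2.** *The network $N=N(G,k,d)$ has the following properties.*

*i. $\Delta\le d$, and every arc between inner layers joins vertices whose numbers differ by at most $d$.*

*ii. $q^2/d\le m\le 14kn^2q^2/d$.*

*iii. $\nu(N)=\alpha^k$.*

*Proof.* i. At a junction, the arcs of track $\tau$ join the positions $2r(\tau)-1$ and $2r(\tau)$ of the two layers. Such an arc crosses at most one other arc.

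Now consider consecutive layers of types $h-1$ and $h$ in a block, in either order. Two arcs cross exactly when their names are ordered differently in the two layers. Names with the same second entry keep their order. The names $(\tau,1)$ and $(\tau',0)$ change their order exactly when
$$
(h-1)d<r(\tau')-r(\tau)\le hd .
$$
Each name therefore changes order with at most $d$ others. This bounds both the number of crossings of an arc and its change of position.

ii. Since $i\ne j$, every track has at least $2H$ arcs in each block. Hence $m\ge 2qH\ge q^2/d$. Counting the arcs of blocks, junctions and terminals gives
$$
m\le 4qHk|E|+4q(k|E|+1)+2q\le 14qHk|E| .
$$
The upper bound follows from $H\le 2q/d$ and $|E|\le n^2/2$.

iii. Let $I$ be a maximum independent set. For block $(g,i,j)$ choose $\beta=0$ if $i\notin I$. Otherwise $j\notin I$, and we choose $\beta=1$. Every track $\tau\in I^k$ can traverse the block on the vertices $(\tau,\beta)$, and the junctions connect these pieces into an $s,t$-path. In each inner layer all these paths use the same second entry, so they appear in the order of their ranks. They are thus noncrossing, and $\nu(N)\ge\alpha^k$.

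For the converse we use a claim that does not depend on the capacities of the present arcs.

**Claim 1.** *Suppose that two tracks $\tau,\tau'$ carry positive flow in a noncrossing flow, and that they first differ in coordinate $g$. Then $\tau_g$ and $\tau'_g$ are not adjacent in $G$.*

*Proof.* Let $i=\tau_g<\tau'_g=j$, so that $r(\tau)<r(\tau')$, and suppose that $ij\in E$. Throughout block $(g,i,j)$, the flow of $\tau$ must use the vertices $(\tau,1)$, and the flow of $\tau'$ must use the vertices $(\tau',0)$. In the first layer of the block, $(\tau,1)$ lies below $(\tau',0)$. In the layer of type $H$ it lies above. The order changes between some two consecutive layers, and there two arcs with positive flow cross. □

Let $S$ be the set of tracks used by a noncrossing flow. Fix a prefix of length $g-1$. By Claim 1, the $g$th coordinates of the members of $S$ with this prefix form an independent set. Thus each prefix has at most $\alpha$ continuations, and $|S|\le\alpha^k$. The value of the flow is at most $|S|$. □

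We can now prove the conjecture of [3].

**Proposition 3.** *NFP is NP-complete even when all of the following hold:*

*a. the network has unit capacities and $B\le w$;*

*b. every arc is crossed by at most one arc;*

*c. every arc $(i,j)$ between inner layers satisfies $|i-j|\le1$;*

*d. every inner vertex has at most two entering and two leaving arcs.*

*Consequently MCNFP is strongly NP-complete, even with zero costs or with the distance costs $c_{ij}=|i-j|$.*

*Proof.* Membership in NP is Proposition 1. For hardness we reduce from the independent set problem [7], which asks whether $\alpha\ge B$ for a given $B\le n$. The network $N(G,1,1)$ has polynomial size and properties a–d, and $\nu(N(G,1,1))=\alpha$ by Proposition 2. For MCNFP take $C=BLw$, a bound that every flow of value $B$ meets under either choice of costs. □

It is shown in [3] that MCNFP is polynomial on complete uncapacitated networks with additive costs such as $|i-j|$. By Proposition 3, this fails when capacities in $\{0,1\}$ are allowed. The next result shows that completeness does not help without the assumption on the costs.

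**Corollary 1.** *On complete layered networks with costs in $\{0,1\}$, it is NP-complete to decide whether there is a noncrossing flow of cost zero, in each of the following cases:*

*i. all capacities equal one;*

*ii. there are no capacities, and the vertices of the second layer may have supplies.*

*In both cases this holds for instances known to have a feasible noncrossing flow. Hence no polynomial algorithm approximates the minimum cost within any factor unless P = NP.*

*Proof.* The certificate of Proposition 1 also works with supplies, so both problems are in NP.

i. Give the arcs of $N(G,1,1)$ cost zero, and add all absent arcs with capacity one and cost one. Any $B\le n$ horizontal paths form a noncrossing flow. A noncrossing flow of value $B$ and cost zero exists exactly when $\alpha\ge B$.

ii. Take a 3-CNF formula with $p$ clauses. Let $G$ have one vertex for each occurrence of a literal, numbered clause by clause. Join two occurrences if they are complementary or lie in the same clause. The formula is satisfiable if and only if some independent set meets every clause.

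In $N(G,1,1)$, replace the arcs leaving $s$ by a new second layer $v_1<\dots<v_p$. Join $s$ to every $v_h$, and join $v_h$ to the entry vertices $(\tau,0)$ of the occurrences in clause $h$. These new arcs cross nothing. Give all arcs so far cost zero, add the absent arcs with cost one, and remove the capacities. Let $s$ and every $v_h$ have supply one, and let $t$ have demand $p+1$.

Collecting all supplies at one vertex of the third layer and following a single path gives a noncrossing flow. A noncrossing flow of cost zero uses a track of every clause, and the used tracks are independent by Claim 1. Conversely, take an independent set that meets every clause. Send the supply of $s$ to $v_1$, and send the flow at each $v_h$ along its chosen track as in Proposition 2(iii). This flow is noncrossing and has cost zero. □

## 4. Approximating the maximum noncrossing flow

Since feasibility is hard, we ask how much flow can be shipped in polynomial time. A *$\rho$-approximation* returns a noncrossing flow of value at least $\nu(N)/\rho$.

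**Proposition 4.** *There is a polynomial $m$-approximation. For unit capacities and $\Delta\ge1$ there is a polynomial $\sqrt{m\Delta}$-approximation.*

*Proof.* Compute an integral maximum flow, ignoring crossings. Its value $F$ is at least $\nu(N)$, and we may assume $F>0$. The flow decomposes into at most $m$ paths. One of them carries at least $F/m$ units, and a single path is noncrossing.

With unit capacities, the flow consists of $F$ arc-disjoint paths of $L-1$ arcs each, so $F(L-1)\le m$. Each path crosses at most $\Delta(L-3)$ of the others. Repeatedly select a path and discard the paths that cross it. This selects at least one path, and at least $F/(\Delta(L-3)+1)\ge F/(\Delta(L-1))$ paths. The ratio is therefore at most
$$
\min\{F,\Delta(L-1)\}\le\sqrt{F\Delta(L-1)}\le\sqrt{m\Delta}. \qquad\square
$$

Both guarantees have the best possible exponent. We use Zuckerman's theorem [16], applied to complement graphs: *for every $\eta>0$, it is NP-hard to compute, for a graph on $n$ vertices, a number between $\alpha/n^{1-\eta}$ and $\alpha$.*

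**Proposition 5.** *Fix $\varepsilon>0$ and a rational $\delta\in[0,1]$. It is NP-hard to approximate $\nu(N)$*

*i. within $m^{(1+\delta)/2-\varepsilon}$, on networks with unit capacities and $\Delta\le m^\delta$;*

*ii. within $m^{1-\varepsilon}$, on networks with $\Delta\le1$ and capacities at most $m$.*

*Proof.* We may assume $\varepsilon<1/2$. Let $k=\lceil 8/\varepsilon\rceil$ and $q=n^k$, so that $q^{\varepsilon/2}\ge n^4$. We may also assume that $G$ has an edge and that $n\ge28k$, since other graphs are handled directly.

In each case we construct, in polynomial time, a network with $\nu=\alpha^k$ for which the stated ratio is at most $q^{1-\varepsilon/2}$. The $k$th root of an approximate value then lies between $\alpha/n^{1-\varepsilon/2}$ and $\alpha$, and Zuckerman's theorem finishes the proof.

i. Take $N(G,k,d)$ with $d=\lfloor q^{2\delta/(1+\delta)}\rfloor$. Then $1\le d\le q$ and $d\ge\frac12q^{2\delta/(1+\delta)}$. Proposition 2 gives $\nu=\alpha^k$ and
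$$
q^{2/(1+\delta)}\le m\le 28kn^2q^{2/(1+\delta)} .
$$
The lower bound shows that $\Delta\le d\le m^\delta$ and $m\ge q$. Hence
$$
m^{(1+\delta)/2-\varepsilon}\le 28kn^2\,q^{1-\varepsilon}\le q^{1-\varepsilon/2}.
$$

ii. Define networks $R_1,\dots,R_k$ recursively, starting with $R_1=N(G,1,1)$. To obtain $R_h$, take $R_1$, delete its sink and multiply its capacities by $n^{h-1}$. For each track $\tau\in[n]$, attach a copy of $R_{h-1}$ whose source is the exit vertex $(\tau,0)$. In every layer, stack these copies in the order of $\tau$, and merge their sinks into one sink. Arcs of different copies do not cross, so $\Delta\le1$.

We show by induction that $\nu(R_h)=\alpha^h$. By Claim 1, a noncrossing flow uses at most $\alpha$ tracks of the first part. Each track feeds a copy that transmits at most $\alpha^{h-1}$ units. Conversely, the tracks of a maximum independent set can each carry $\alpha^{h-1}\le n^{h-1}$ units without crossings, and the attached copies can forward these amounts.

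The number $m_h$ of arcs of $R_h$ satisfies $n^2\le m_1\le14n^4$ and $nm_{h-1}\le m_h\le m_1+nm_{h-1}$. Thus $m=m_k$ satisfies
$$
q\le m\le 2m_1n^{k-1}\le28n^3q .
$$
All capacities are at most $n^{k-1}\le m$, and $m^{1-\varepsilon}\le28n^3q^{1-\varepsilon}\le q^{1-\varepsilon/2}$. □

For $\delta=1$ the condition on $\Delta$ is void, so the exponent is $1$ already for unit capacities. With one crossing per arc, it is $1/2$ for unit capacities and $1$ for general capacities.

## 5. Networks with few layers

The networks above have many layers. We now fix $L$ and write all numbers in binary. For $L\le3$ no arcs cross, and MCNFP is an ordinary flow problem. Hardness for some $L$ extends to every larger $L$, by appending single-vertex layers joined by arcs of capacity $B$ and cost zero.

The reductions of this section start from the NP-complete *partition problem* [7]. Given positive integers $a_1,\dots,a_n$ with sum $2T$, it asks for a set $S\subseteq[n]$ with $a(S):=\sum_{i\in S}a_i=T$.

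The proof in [3] first treats a variant that bounds the cost of every flow path, and then reduces this variant to MCNFP. The second step gives all arcs the same unit cost, so that all flows of the prescribed value cost the same, and we were unable to verify it. Part ii below proves the statement of [3] directly.

**Proposition 6.** *MCNFP with costs in $\{0,1\}$ and $\Delta\le1$ is NP-complete*

*i. for $L=4$;*

*ii. for $w=2$, with $L$ part of the input.*

*Proof.* i. Let $B=3T$ and $C=2T$. Both inner layers have $2n$ vertices, and all source and sink arcs have capacity $B$ and cost zero. Item $i$ has a *free* arc $(2i-1,2i)$ of capacity $a_i$ and cost zero, and a *paid* arc $(2i,2i-1)$ of capacity $2a_i$ and cost one. These two arcs cross each other and nothing else.

If $a(S)=T$, saturate the paid arcs of the items in $S$ and the free arcs of the other items. This flow has value $3T$ and cost $2T$.

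Conversely, take a noncrossing flow of value $3T$ and cost at most $2T$. Let $S$ be the set of items whose paid arc is used. The free arcs carry at least $T$ units and at most $2T-a(S)$ units, so $a(S)\le T$. The total flow is at most $2a(S)+(2T-a(S))$, so $a(S)\ge T$.

ii. Take $n+1$ inner layers with two vertices each, and let $B=4T$ and $C=nB-2T$. The four source and sink arcs have capacity $2T$ and cost zero. Between the $i$th and the $(i+1)$st inner layer, the two horizontal arcs have capacity $B$ and cost one. The two diagonal arcs have capacity $a_i$ and cost zero.

At most one diagonal is used in step $i$. This step therefore costs at least $B-a_i$, with equality exactly when a diagonal is saturated. A total cost of at most $C$ forces equality in every step, and then the flow through the lower vertex changes by $\pm a_i$ in step $i$. It equals $2T$ in the first and in the last inner layer, so the signs give a partition.

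Conversely, a partition prescribes the diagonals to be saturated. The flow through each inner vertex then stays in $[T,3T]$, and the horizontal arcs carry the remainder. □

Without costs, one more layer is needed.

**Proposition 7.** *NFP is NP-complete for $L=5$, even when $\Delta\le1$.*

*Proof.* Let $B=3T(n+2)$. The three inner layers are
$$
x_0<x'_1<x_1<\dots<x'_n<x_n,\qquad y_0<y_1<\dots<y_n,\qquad z_0<z'_1<z_1<\dots<z'_n<z_n .
$$
The arcs are as follows.

a. The source arcs are $(s,x_0)$ with capacity $5T$, and $(s,x_i)$ and $(s,x'_i)$ with capacities $3T$ and $a_i$, for $i\in[n]$.

b. The sink arcs are $(z_n,t)$ with capacity $5T$, and $(z_{i-1},t)$ and $(z'_i,t)$ with capacities $3T$ and $a_i$, for $i\in[n]$.

c. The horizontal arcs are $(x_i,y_i)$ and $(y_i,z_i)$, for $0\le i\le n$.

d. The rising arcs are $(x_{i-1},y_i)$ and $(y_{i-1},z_i)$, for $i\in[n]$.

e. The item arcs are $(x'_i,y_{i-1})$ and $(y_i,z'_i)$, for $i\in[n]$.

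The arcs in c–e have capacity $B$. The only crossing pairs are $(x'_i,y_{i-1})$ with $(x_{i-1},y_i)$, and $(y_i,z'_i)$ with $(y_{i-1},z_i)$.

Suppose that a noncrossing flow of value $B$ exists and uses both item arcs of some $i$. Then both rising arcs of $i$ are empty. The flow through $y_0,\dots,y_{i-1}$ must reach $t$ from the vertices $z_j$ and $z'_j$ with $j<i$. It is therefore at most $3Ti+\sum_{j<i}a_j$. The flow through $y_i,\dots,y_n$ must come from the vertices $x_j$ with $j\ge i$ and $x'_j$ with $j>i$. It is therefore at most $3T(n+1-i)+\sum_{j>i}a_j$. The sum is at most $3T(n+1)+2T<B$, a contradiction.

Hence at most one item arc of each $i$ is used. Let $S$ be the set of $i$ for which $(x'_i,y_{i-1})$ is used. The source arcs give $B\le3T(n+1)+2T+a(S)$, so $a(S)\ge T$. In the same way the sink arcs give $a([n]\setminus S)\ge T$. Thus $a(S)=T$.

Conversely, let $a(S)=T$. Put $g_0=g_{n+1}=0$ and
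$$
g_i=2T+\sum_{j\le i,\ j\in S}a_j-\sum_{j<i,\ j\notin S}a_j\ \in[T,3T],\qquad i\in[n].
$$
Saturate all arcs $(s,x_i)$ and $(z_i,t)$. For $i\in S$, put $a_i$ on $(s,x'_i)$ and $(x'_i,y_{i-1})$, and put $g_i$ on $(y_{i-1},z_i)$. For $i\notin S$, put $a_i$ on $(y_i,z'_i)$ and $(z'_i,t)$, and put $g_i$ on $(x_{i-1},y_i)$. The other rising and item arcs stay empty, so no crossing pair is used.

Give the horizontal arcs the flows that balance the vertices $x_i$ and $z_i$. These flows are nonnegative because $g_i\le3T$. It remains to check the balance at $y_i$, or equivalently that of the set $\{x_i,y_i,z_i\}$. Its inflow minus its outflow is
$$
2T\,\mathbf 1_{i=0}-2T\,\mathbf 1_{i=n}+a_{i+1}\mathbf 1_{i+1\in S}-a_i\mathbf 1_{i\in[n]\setminus S}+g_i-g_{i+1}.
$$
For $i<n$ this vanishes by the definition of $g$. For $i=n$ it vanishes because $a(S)=a([n]\setminus S)$. The value of the flow is $3T(n+1)+2T+a(S)=B$. In particular, no arc carries more than $B$ units. □

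The next result shows that five layers are necessary.

**Proposition 8.** *For $L=4$, a maximum noncrossing flow can be computed in strongly polynomial time.*

*Proof.* Let $\lambda_i$ be the capacity of $(s,i)$ and $\mu_j$ the capacity of $(j,t)$. Regard the possible arcs between the inner layers as cells $(i,j)$ of an $n_2\times n_3$ table. A *staircase* is a sequence of cells from $(1,1)$ to $(n_2,n_3)$ in which each step raises one index by one. A set of cells has no crossing pair if and only if it lies in a staircase.

**Claim 2.** *On a fixed staircase, the following northwest corner rule yields a maximum flow. Visit the cells in order, and send $\varphi=\min\{\rho,\sigma,u_{ij}\}$ through $(i,j)$, where $\rho$ and $\sigma$ are the residual capacities of row $i$ and column $j$.*

*Proof.* Let $(i,j)$ be the first cell not yet processed. Its row or its column contains no later cell, and by symmetry we assume that this holds for the row. Among the maximum flows of the residual problem, choose one with $f_{ij}$ largest, and suppose that $f_{ij}<\varphi$.

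Then the cell and its row have spare capacity. If the column has spare capacity too, the flow is not maximum. Otherwise a later cell of the column has positive flow, and part of it can be moved to $(i,j)$. Both cases contradict our choice. Hence $f_{ij}=\varphi$, and induction completes the proof. □

We now optimize over all staircases. When the rule reaches a cell, its *state* is $(i,j,\rho,\sigma)$. The initial state is $(1,1,\lambda_1,\mu_1)$. A state has weight $\varphi$ and the successors
$$
(i+1,\,j,\,\lambda_{i+1},\,\sigma-\varphi)\qquad\text{and}\qquad(i,\,j+1,\,\rho-\varphi,\,\mu_{j+1}),
$$
as far as these cells exist. By Claim 2, $\nu(N)$ is the largest weight of a path from the initial state in this acyclic graph. It suffices to show that few states are reachable.

Call *special* the initial state and, for every cell $(i,j)$, those of the following four states whose cells exist:
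$$
(i+1,j,\lambda_{i+1},0),\qquad (i+1,j,\lambda_{i+1},\mu_j-\min\{\mu_j,u_{ij}\}),
$$
$$
(i,j+1,0,\mu_{j+1}),\qquad (i,j+1,\lambda_i-\min\{\lambda_i,u_{ij}\},\mu_{j+1}).
$$
Every reachable state has $\rho=\lambda_i$ or $\sigma=\mu_j$. Suppose that $\rho=\lambda_i$, the other case being symmetric. If $\varphi=\sigma$, the first successor is special or does not exist. Otherwise $\varphi=\min\{\lambda_i,u_{ij}\}$, and the second successor is special or does not exist. So every reachable state has at most one nonspecial successor.

Each reachable state is thus obtained from a reachable special state by repeatedly taking the unique nonspecial successor, fewer than $2w$ times. There are $O(w^2)$ special states, and hence $O(w^3)$ reachable states. We can generate them and find a longest path with polynomially many additions, subtractions and comparisons. All numbers involved are at most the sum of the capacities. □

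## 6. Pseudo-polynomially solvable cases

In Proposition 3 the number of layers, the width and the flow value all grow with the input. Unless P = NP, none of them can be kept constant. Let $U$ be the largest capacity, which we may assume to be at most $B$, and let $\Pi=\prod_l n_l\le w^{L-2}$. Running times count arithmetic operations.

**Proposition 9.** *MCNFP can be solved*

*i. in time $O(\Pi B(U+1)^{L-1})$ for every fixed $L$;*

*ii. in time $O(LB\min\{w^{B},(B+1)^{w-1}\}^2)$.*

*In particular, it is pseudo-polynomial when $L$ or $w$ is fixed, and polynomial when $B$ is fixed.*

*Proof.* By Proposition 1, we seek a cheapest chain $P_1\le\dots\le P_B$ that respects the capacities.

i. We sweep the network from bottom to top. A state consists of a sequence $P$ with one vertex in each layer, the number $h\le B$ of units sent so far, and the loads of the $L-1$ arcs of $P$. Absent arcs are treated as arcs of capacity zero. We start with the lowest sequence, $h=0$ and zero loads. There are two kinds of moves.

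- If $h<B$ and every arc of $P$ has spare capacity, we may pay the cost of $P$ and increase $h$ and all loads by one.
- We may replace one inner vertex of $P$ by the next higher vertex, and give the two new arcs load zero.

The sequence $P$ only rises, so an arc that leaves $P$ never returns, and the recorded loads are correct. Every sequence of moves ending with $h=B$ therefore produces a feasible chain of the same cost, and every feasible chain arises in this way. The state graph is acyclic, has at most $\Pi(B+1)(U+1)^{L-1}$ vertices, and has outdegree less than $L$. A shortest path computation finishes the proof.

ii. A chain is described by the nondecreasing sequences $(P_1(l),\dots,P_B(l))$, one for each layer. A layer has at most $\min\{w^B,(B+1)^{w-1}\}$ such sequences. Two sequences in consecutive layers determine the flow between these layers, whose feasibility and cost can be found in time $O(B)$. We compute a shortest path through the layers. □

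For unit capacities and fixed $L$, part i takes time $O(\Pi B)$. The dependence on $\Pi$ is essentially optimal under the Strong Exponential Time Hypothesis (SETH) [9]. This hypothesis implies that, for every $\eta>0$, satisfiability of CNF formulas with $n$ variables and $p$ clauses cannot be decided in time $2^{(1-\eta)n}(n+p)^{O(1)}$.

**Proposition 10.** *Assume SETH, and fix $L\ge6$ and $\varepsilon>0$. Then MCNFP with $L$ layers, unit capacities and costs at most $w$ cannot be solved in time $\Pi^{1-\varepsilon}B^{O(1)}$.*

*Proof.* Let $k=L-3$, and take a formula with $n$ variables and $p$ clauses. After adding fewer than $k$ dummy variables, split the variables into $k$ groups of equal size. Number the assignments of each group $0,\dots,D-1$, where $D=2^{n/k}$.

There is a track $0$ of *stage* $0$ and a track $p+1$ of stage $p+1$. For each clause $j\in[p]$ and group $g\in[k]$ there is a track $(j,g)$ of stage $j$. Order the tracks by stage, breaking ties arbitrarily. The network is as follows.

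a. Layer 2 has vertices $0,\dots,p+1$, each joined from $s$. We set $B=p+2$.

b. For $g\in[k]$, layer $g+2$ consists of the pairs $(a,\tau)$ of an assignment $a$ of group $g$ and a track $\tau$, in lexicographic order. The pair $(a,(j,g))$ is omitted if $a$ makes no literal of clause $j$ true.

c. Vertex $j$ of layer 2 is joined to all vertices of layer 3 whose track has stage $j$. Between consecutive layers of part b, all vertices with the same track are joined. Every vertex of layer $k+2$ is joined to $t$.

d. An arc entering $(a,0)$ costs $D-1-a$, and an arc entering $(a,p+1)$ costs $a$. All other arcs cost zero. We set $C=k(D-1)$.

An integral noncrossing flow of value $B$ saturates all source arcs. It is thus a chain $P_0\le\dots\le P_{p+1}$ in which $P_j$ follows a track of stage $j$. Let $a_g(j)$ be the assignment that $P_j$ visits in layer $g+2$. By the lexicographic order, $a_g(j)$ is nondecreasing in $j$. The cost of the flow is
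$$
k(D-1)+\sum_{g=1}^k\bigl(a_g(p+1)-a_g(0)\bigr).
$$
This is at most $C$ exactly when every $a_g$ is constant. In that case the $a_g$ form one truth assignment, and the track $(j,g)$ of $P_j$ shows that group $g$ satisfies clause $j$.

Conversely, take a satisfying assignment, and choose for each clause $j$ a group $g$ that satisfies it. Follow the tracks $0$, $p+1$ and the chosen $(j,g)$ through this assignment. The resulting paths are arc-disjoint, form a chain and have total cost $C$.

Since $k\ge3$, the network can be built in time $D^2(n+p)^{O(1)}\le2^{2n/3}(n+p)^{O(1)}$. Moreover, $\Pi\le(p+2)(kp+2)^k2^n$. An algorithm with the stated running time would therefore contradict SETH. □

## 7. Conclusions

We have confirmed the conjecture of [3] that MCNFP is strongly NP-hard. The difficulty is present without costs, with unit capacities and with one crossing per arc. For two-terminal networks we have also found the optimal approximation exponent of the maximum noncrossing flow, and the exact numbers of layers at which the minimum cost and feasibility problems become NP-complete.

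Our reductions do not cover complete networks that have both a common positive capacity on all arcs and the distance costs $|i-j|$. This case is close to the crane scheduling application, and we leave its complexity open.
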